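# Neural Variance-aware Dueling Bandits with Linear Network Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give algorithms for contextual dueling bandits whose deep ReLU networks need width only linear in the horizon $T$. The best earlier requirement is $m=\widetilde\Omega(T^6)$, due to Oh, Park and Paik, who asked whether $\widetilde\Omega(T^3)$ is possible. The main obstacle is to represent the utility at finite width without inverting the neural tangent kernel (NTK) matrix. We prove that every function of bounded NTK norm has such a representation with the optimal error $\widetilde O(m^{-1/2})$, at any depth and with no eigenvalue condition. At width $m=\widetilde\Omega(T)$ this gives regret $\widetilde O\big((\tilde d\sum_t\sigma_t^2)^{1/2}+\tilde d^{\,9/4}\big)$ under the Bradley–Terry–Luce model, where $\tilde d$ is the effective dimension. Polylogarithmic width already suffices for sublinear regret. We also show that the two-armed minimax regret over the NTK unit ball in dimension $d$ is $\widetilde\Theta(T^{(3d-2)/(4d-2)})$, and we attain it with sublinear width.

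## 1 INTRODUCTION

In a contextual dueling bandit, a learner repeatedly picks two of $K$ arms and sees only which one wins a noisy comparison. The winning probability depends on the difference of two latent utilities. Linear utilities are well understood, and Verma et al. (2025) used neural networks to handle nonlinear ones.

The neural guarantees need very wide networks. Oh et al. (2025) lowered the width from $\widetilde\Omega(T^{14})$ to $\widetilde\Omega(T^6)$ by exploring only in the last layer. Their main theorem bounds the regret by

$$\widetilde O\Big(\sqrt{dT}+d\sqrt{\textstyle\sum_t\sigma_t^2}+Td^3m^{-1/6}E^{4/3}\Big).\tag{1}$$

Here $\sigma_t^2$ is the variance of the $t$-th comparison, and $E$ is the NTK norm of the algorithm's own prediction errors. The theorem assumes that the NTK matrix $\mathbf H$ is nonsingular and that the network's Jacobian is $\kappa_\phi$-Lipschitz in the context, with $\kappa_\phi$ treated as a constant. The authors leave open whether the width can be reduced to $T^3$.

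**Table 1.** Leading regret terms and widths. The exponents $14$ and $3$ are as reported by Oh et al.

| Work | Regret | Width | Conditions on the network |
|---|---|---|---|
| Xu et al. (2022), numerical rewards | $d\sqrt T$ | $T^3$ | $\mathbf H\succ0$, constant $\kappa_\phi$ |
| Verma et al. (2025) | $\tilde d\sqrt T$ | $T^{14}$ | $\mathbf H\succ0$ |
| Bae and Lee (2026a) | $\tilde d\sqrt T$ | at least $(TK/\lambda_{\min}(\mathbf H))^4$ | $\mathbf H\succ0$ |
| Oh et al. (2025) | $\sqrt{dT}+d\sqrt{\sum\sigma_t^2}$ | $T^6$ | $\mathbf H\succ0$, constant $\kappa_\phi$ |
| Corollary 1 | $\sqrt{d\sum\sigma_t^2}$ | $T$ | constant $\kappa_\phi$ |
| **Theorem 1** | $\sqrt{\tilde d\sum\sigma_t^2}$ | $T$ | none |
| **Theorem 2(a)** | $\sqrt K\,T^{3/4}$ | $\sqrt T$ | none |
| **Theorem 2(c)** | $\sqrt K\,T^{(3d-2)/(4d-2)}$ | $T^{d/(2d-1)}$ | none |

Removing the Lipschitz condition is essential. We show that $\kappa_\phi\ge\sqrt m/8$ with high probability, so it cannot be treated as a constant. We also show that a bounded NTK norm alone does not permit regret $\mathrm{poly}(d)\sqrt T$ for any algorithm. A complexity measure such as $\tilde d$ must therefore appear.

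Earlier analyses interpolate the utility exactly on all $TK$ contexts, which costs a high power of $TK/\lambda_{\min}(\mathbf H)$. We instead write down an approximate representation explicitly. The deep NTK is dominated by a shallow kernel, whose functions can be approximated by sampling first-layer neurons. The deeper layers multiply each neuron's gradient by a random factor that depends on the context. We cancel this factor on average by correlating it with the backward signal of one fixed **anchor input**, which makes the same angle with every context.

This paper makes four contributions.

1. We prove a representation lemma for deep ReLU networks with error $\widetilde O(m^{-1/2})$, and show that this rate is optimal.
2. We obtain variance-aware regret with an optimal leading term at width $\widetilde\Omega(T)$, without the eigenvalue and Lipschitz conditions.
3. We obtain sublinear regret at polylogarithmic width with no Gram matrix, and minimax regret at sublinear width.
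4. We show that, under its own conventions, the width for the unchanged UCB algorithms of Oh et al. also drops to $\widetilde\Omega(T)$, and explain why that statement is only formal.

## 2 RELATED RESULTS

**Linear Contextual Dueling Bandits.** Saha (2021) and Bengs et al. (2022) give $\widetilde O(\sqrt{dT})$ bounds using the layered construction of Auer (2002). We use that construction, together with Saha's rule of playing the most uncertain pair of plausible arms. Takemura et al. (2021) analyze layered algorithms under misspecification. The closest statistical analysis is that of Bae and Lee (2026b). They obtain $\widetilde O(\sqrt{dT}+d^{5/2})$ for logistic bandits without context diversity, using a pilot estimator and a Newton correction. We also use a pilot stage, but follow it with ridge regression.

**Neural Bandits.** The interpolation argument comes from Zhou et al. (2020) and remains in use (Bae and Lee, 2026a). Wang et al. (2026) extend neural dueling bandits to delayed feedback, again with regret of order $\tilde d\sqrt T$ for sufficiently wide networks. Kassraie and Krause (2022) use layering with numerical rewards. Deb et al. (2024) observe that effective-dimension bounds can be linear in $T$, and study regression oracles under an eigenvalue condition.

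Our randomized rule adapts the inverse gap weighting of Abe and Long (1999) and Foster and Rakhlin (2020). The latter paper already has the rate $T^{3/4}$ for Hilbert-space balls. Saha and Krishnamurthy (2022) give an oracle reduction for duels. Our lower bound uses the standard hypercube construction of nonparametric bandits (Rigollet and Zeevi, 2010).

**Variance-aware Dueling Bandits.** Di et al. (2024) obtain $\widetilde O(d\sqrt{\sum\sigma_t^2}+d)$ for linear utilities. Di et al. (2025) and Zhang et al. (2026) remove the worst-case link slope from a leading term of order $d\sqrt T$. They use the fact that low regret forces nearly tied comparisons. We use this fact too, but do not optimize the link constants.

**Finite-width Approximation.** Sampling arguments for one hidden layer are due to Rahimi and Recht (2008) and Ji et al. (2020). Chen and Xu (2021) and Bietti and Bach (2021) show that deep and shallow ReLU kernels define essentially the same function space. Lemma A.2 is a version of Chen and Xu's coefficient estimate with polynomial dependence on depth. Lemma B.1 uses the layerwise concentration of Daniely et al. (2016) and the Gaussian conditioning of Arora et al. (2019). To our knowledge, the anchor construction and the resulting rate for deep networks are new.

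## 3 PROBLEM SETTING

**Contextual Dueling Bandits.** Let $T,K\ge2$. Unit vectors $x_{t,k}\in\mathbb R^d$, for $t\in[T]$ and $k\in[K]$, are fixed in advance and revealed round by round. They may repeat. In round $t$ the learner chooses arms $k_{t,1},k_{t,2}$, possibly equal, and observes $o_t\sim\mathrm{Bernoulli}(g(\Delta u_t))$. The link $g$ is known, and

$$\Delta u_{t,k,k'}=u(x_{t,k})-u(x_{t,k'}),\qquad \Delta u_t=\Delta u_{t,k_{t,1},k_{t,2}},\qquad\sigma_t^2=g(\Delta u_t)(1-g(\Delta u_t)).$$

**Utility Function.** We write $u(x)=\theta_*^\top\phi(x)+h(x)$. The map $\phi$ is a fixed, known representation with values in the unit ball of $\mathbb R^d$. It may be the identity, a pretrained last layer, or zero. The vector $\theta_*$ and the function $h$ are unknown. All three are fixed before the learner's network is drawn.

### 3.1 Objective

Let $k_t^*$ maximize $u(x_{t,k})$, and call $\Delta u_{t,k_t^*,k}$ the *gap* of arm $k$. We minimize the cumulative average regret $R_T=\sum_tr_t$, where $r_t$ is the mean of the gaps of the two chosen arms. It dominates the weak regret.

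Fix $\delta\in(0,1/4]$. For a network of depth $L$ and width $m$, put $\iota=\log(2TKLm/\delta)$. The letters $c,C$ denote positive absolute constants unless stated otherwise, and $P_L$ denotes a quantity of the form $CL^C$. Their values may change between lines. The notation $O$ hides constants of the link, and $\widetilde O$ also hides powers of $\iota$ and $L$.

## 4 METHOD

### 4.1 Nonlinear Utility Function Estimator

Append a bias coordinate to each context: $\bar x=(x,1)/\sqrt2$. For a unit input $y_0$, define

$$y_l=\sqrt{2/m}\,\mathrm{ReLU}(W^ly_{l-1})\in\mathbb R^m\quad(1\le l\le L),\qquad F(y_0)=W^{L+1}y_L\in\mathbb R.$$

All weights are independent $\mathcal N(0,1)$. Let $\psi(x)=\nabla_{W^1}F(\bar x)$, viewed as a vector. Our estimator is

$$f(x;w)=\theta^\top\phi(x)+\langle U,\psi(x)\rangle=w^\top z(x),\qquad w=(\theta,U),\quad z=(\phi,\psi).$$

We abbreviate $z_{t,k,k'}=z(x_{t,k})-z(x_{t,k'})$ and write $z_t$ for the feature of the played pair.

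*Remark 1.* The function $F$ is piecewise affine in $W^1$. So for small $\varsigma>0$, the term $\langle U,\psi(x)\rangle$ equals $[F(\bar x;W^1+\varsigma U)-F(\bar x;W^1)]/\varsigma$ exactly on all contexts. It is therefore a ReLU network of width $2m$ with mirrored initialization and large output weights, as in the lazy scaling of Chizat et al. (2019). Theorems 1 and 2 concern this estimator. They make no claim about gradient descent on all layers at the usual output scale.

### 4.2 Arm Selection Methods

Both methods use an online Newton update for generalized linear models (cf. Jun et al., 2017). Let $\beta$ be a lower bound on $\dot g$ over $[-2,2]$. Let $\bar g$ agree with $g$ there and continue affinely with slope $\beta$ outside. Starting from $V=\lambda I$ and $w=0$, an observation $(z,o)$ is processed by

$$V\leftarrow V+\chi zz^\top,\qquad w\leftarrow w-\tfrac2\beta V^{-1}z\,\big(\bar g(z^\top w)-o\big),\tag{2}$$

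where $\chi\in\{0,1\}$. For $\chi=0$ this is a stochastic gradient step, and no matrix is stored.

#### 4.2.1 UCB-based Method

Level $0$ uses (2) to discard clearly inferior arms. The surviving arms are nearly tied, so the link is nearly linear on their comparisons. Each later level $\ell$ can therefore use a closed-form estimator on its own set $\Psi_\ell$ of rounds:

$$V_\ell=\lambda I+\sum_{s\in\Psi_\ell}z_sz_s^\top,\qquad w_\ell=V_\ell^{-1}\sum_{s\in\Psi_\ell}z_s\frac{o_s-1/2}{\dot g(0)}.\tag{3}$$

#### 4.2.2 Randomized Method

The first arm is greedy. Its opponent is sampled with probability inversely related to the estimated gap.

### 4.3 Neural Dueling Bandit Algorithms

Ties are broken by a fixed rule. The parameters are set in Section 5.

**Algorithm 1 (layered UCB).** Start with $V_\ell=\lambda I$, $w_\ell=0$ and $\Psi_\ell=\emptyset$ for $0\le\ell\le n$. In round $t$:

1. Set $\mathcal C=\{k:\ z_{t,k',k}^\top w_0\le a_0\|z_{t,k',k}\|_{V_0^{-1}}+\epsilon\text{ for all }k'\}$.
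2. For $\ell=0,\dots,n$, compute $c_{t,\ell}=\max_{k,k'\in\mathcal C}a_\ell\|z_{t,k,k'}\|_{V_\ell^{-1}}$.
   - If $c_{t,\ell}>\tau_\ell$, play a maximizing pair and add $t$ to $\Psi_\ell$. Update level $\ell$ only, by (2) with $\chi=1$ if $\ell=0$ and by (3) otherwise. End the round.
   - If $c_{t,\ell}\le\tau_\ell$ and $\ell\ge1$, delete from $\mathcal C$ every $k$ with $\max_{k'\in\mathcal C}z_{t,k',k}^\top w_\ell>2\tau_\ell$.
3. If no pair has been played, play an arm of $\mathcal C$ against itself.

**Algorithm 2 (randomized).** In round $t$:

1. Let $k_{t,1}$ maximize $w^\top z(x_{t,k})$, and put $\widehat\Delta_k=\min\{2,z_{t,k_{t,1},k}^\top w\}$.
2. Give each $k\ne k_{t,1}$ probability $p_k=1/(K+\gamma\widehat\Delta_k)$, and give $k_{t,1}$ the remaining mass.
3. Draw $k_{t,2}\sim p$, play the pair, and apply (2).

## 5 REGRET ANALYSIS

**Assumption 1.** On the contexts, $|u|\le1$. The link $g:\mathbb R\to[0,1]$ is continuously differentiable, $g(0)=1/2$, and $0<\beta\le\dot g\le\alpha$ on $[-2,2]$.

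**Definition 1.** For $\vartheta\in[0,\pi]$, let

$$\kappa_0(\cos\vartheta)=1-\vartheta/\pi,\qquad\kappa_1(\cos\vartheta)=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi.$$

Put $\Sigma_0(\rho)=\rho$ and $\Sigma_l=\kappa_1\circ\Sigma_{l-1}$. The NTK is

$$\Theta(\rho)=\sum_{l=0}^L\Sigma_l(\rho)\prod_{j=l}^{L-1}\kappa_0(\Sigma_j(\rho)),$$

and $\mathbf H$ is the $TK\times TK$ matrix with entries $\Theta(x_{t,k}^\top x_{t',k'})$. Up to constant factors, this is the kernel used in the works of Table 1.

**Assumption 2.** We have $\|\theta_*\|\le J$, and the vector $\mathbf h=(h(x_{t,k}))_{t,k}$ satisfies $\mathbf h\mathbf h^\top\preceq S^2\mathbf H$.

For invertible $\mathbf H$, the second condition is the usual $\|\mathbf h\|_{\mathbf H^{-1}}\le S$. It holds whenever $h$ has norm at most $S$ in the reproducing kernel Hilbert space of $\Theta$. Unlike $E$ in (1), the number $S$ does not depend on the algorithm's run.

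From now on both assumptions are in force, and

$$m\ge C_0L^2\iota^2\tag{4}$$

for a large absolute constant $C_0$.

**Lemma 1 (Representation).** *With probability at least $1-\delta/4$, there is $U_*$ with $\|U_*\|\le P_LS\sqrt\iota$ such that every context $x$ satisfies*

$$\|\psi(x)\|\le2,\qquad|h(x)-\langle U_*,\psi(x)\rangle|\le P_LS\iota/\sqrt m.$$

With this $P_L$, put $B=1+J+P_LS\sqrt\iota$ and $\epsilon=2P_LS\iota/\sqrt m$. Then $w_*=(\theta_*,U_*)$ satisfies

$$\|w_*\|\le B,\qquad\|z_{t,k,k'}\|\le5,\qquad|\Delta u_{t,k,k'}-z_{t,k,k'}^\top w_*|\le\epsilon.\tag{5}$$

Following Verma et al. (2025), we measure dimension through the features at initialization:

$$\tilde d_\lambda=\max_{(k_t,k'_t)_t}\log\det\Big(I+\lambda^{-1}\sum_tz_{t,k_t,k_t'}z_{t,k_t,k_t'}^\top\Big).$$

Summing over all pairs, as they do, can only increase this quantity. Put $\lambda_0=600\alpha^2/\beta^2$ and $\tilde d=\max\{1,\tilde d_{\lambda_0}\}$. Algorithms that store a matrix are given a number $\Gamma\ge\max\{1,\tilde d_\lambda\}$ before any feedback. Define

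$$\Lambda=\lambda B^2+\beta^{-2}(9\alpha^2T\epsilon^2+2\iota).$$

Let $\tau_*$ be the largest $\tau\in(0,1/2]$ for which

$$|g(v)-\tfrac12-\dot g(0)v|\le\frac{\dot g(0)|v|}{24\sqrt\Gamma}\qquad\text{whenever }|v|\le4\tau.\tag{6}$$

It exists by differentiability. By Taylor's theorem, $1/\tau_*=O(\Gamma^{1/2})$ if $\dot g$ is Lipschitz. For the Bradley–Terry–Luce (BTL) and Thurstone links the remainder is cubic, so $1/\tau_*=O(\Gamma^{1/4})$.

Algorithm 1 uses $\lambda=\lambda_0$ and

$$a_0=\sqrt{\Lambda+12\Gamma/\beta^2},\qquad a_\ell=4\sqrt\Lambda\quad(\ell\ge1),$$

$$\tau_\ell=2^{-\ell}\max\{\tau_*,\sqrt{\Lambda/T}\},\qquad n=\lfloor\log_2(\tau_0\sqrt{T/\Lambda})\rfloor.$$

**Theorem 1 (Variance-aware UCB method).** *With probability at least $1-\delta$, Algorithm 1 satisfies both*

$$R_T=\widetilde O\Big(B\sqrt{\Gamma T}+\min\Big\{\Gamma\sqrt T,\frac{\Gamma^2}{\tau_*}\Big\}+ST\sqrt{\frac\Gamma m}\Big)\tag{7}$$

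*and*

$$R_T=\widetilde O\Big(B\sqrt{\Gamma\textstyle\sum_t\sigma_t^2}+B^2\Gamma+\frac{\Gamma^2}{\tau_*}+ST\sqrt{\frac\Gamma m}\Big).\tag{8}$$

*If $m\ge T$, the last term of each bound can be dropped. In particular, for the BTL link, $J,S=O(1)$, $\Gamma=O(\tilde d)$ and $m\ge T$,*

$$R_T=\widetilde O\Big(\sqrt{\tilde d\textstyle\sum_t\sigma_t^2}+\tilde d^{\,9/4}\Big).$$

By (7), the regret in this last setting is also never worse than the earlier $\widetilde O(\tilde d\sqrt T)$.

For a term-by-term comparison with (1), let $D$ bound $\|\psi(x_{t,k})-\psi(x_{t,k'})\|$ for all $t,k,k'$. In our normalization, the Lipschitz condition behind (1) corresponds to $D=O(\kappa_\phi/\sqrt m)$; Appendix E computes the scaling.

**Corollary 1 (Shallow exploration).** *Run Algorithm 1 with $z=\phi$, $\Gamma=d\log(1+4T)$ and $\epsilon=2P_LS\iota(D+m^{-1/2})$. It stores only $d\times d$ matrices. For the BTL link and $J,S=O(1)$, with probability at least $1-\delta$,*

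$$R_T=\widetilde O\Big(\sqrt{d\textstyle\sum_t\sigma_t^2}+d^{9/4}+\sqrt d\,ST\,(D+m^{-1/2})\Big).$$

If $\kappa_\phi$ is treated as a constant, this improves $m^{-1/6}$ to $m^{-1/2}$ and the leading factor $d$ to $\sqrt d$.

Algorithm 2 uses $\gamma=\sqrt{KT/\mathcal E}$. Here $\mathcal E=\Lambda+12\Gamma/\beta^2$ if $\chi=1$, and $\mathcal E=\Lambda+300T/(\beta^2\lambda)$ if $\chi=0$.

**Theorem 2 (Randomized method).** *Each of the following holds for Algorithm 2 with probability at least $1-\delta$.*

*(a) With $\chi=0$ and $\lambda=\lambda_0+\sqrt T/B$,*

$$R_T=\widetilde O\big(\sqrt{KB}\,T^{3/4}+ST\sqrt{K/m}\big).$$

*If the other problem parameters are fixed, width $m=\lceil\log^3T\rceil$ gives $R_T=o(T)$.*

*(b) With $\chi=1$ and $\lambda=\lambda_0$,*

$$R_T=\widetilde O\big(\sqrt{K(\Gamma+B^2)T}+ST\sqrt{K/m}\big).$$

*(c) Fix $d\ge2$ and let $Q=T^{(d-1)/(2d-1)}$. With $\chi=1$, $\lambda=\lambda_0Q$ and $m\ge T^{d/(2d-1)}$, one may take $\Gamma=\widetilde O(Q)$. Then, with constants depending on $d$,*

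$$R_T=\widetilde O\big(B\sqrt K\,T^{(3d-2)/(4d-2)}\big).$$

**Theorem 3 (Lower bounds).** *Fix $d\ge2$, $L$ and $g$. There is $c>0$, depending only on these, such that the following hold.*

*(a) Let $1\le N\le c\,(T/\sqrt{\log T})^{(d-1)/(2d-1)}$ be an integer. Every algorithm has $\mathbb ER_T\ge c\sqrt{NT}$ on some instance with $K=2$, $\theta_*=0$, $S=1$ and only $N$ distinct pairs of contexts. In particular, the minimax regret is $\widetilde\Omega(T^{(3d-2)/(4d-2)})$.*

*(b) For every $m$ satisfying (4), there are four contexts and a function $h$ of NTK norm at most $S$ with the following property. With probability at least $1/2$, every linear function of the gradient of $F$ with respect to all its weights differs from $h$ by at least $cS/\sqrt m$ on one of these contexts.*

Under (5), the instances in (a) have $\tilde d\le N\log(1+25T)$. So the leading term of Theorem 1 is optimal up to logarithms, as is Theorem 2(c) for $K=2$. Part (b) shows that Lemma 1 is optimal. It is not a lower bound on the width of every possible bandit algorithm.

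Finally, we return to the exact setting of (1). The last ReLU of that network is evaluated at zero at initialization. We take $\mathrm{ReLU}'(0)=1$, since with $\mathrm{ReLU}'(0)=0$ training never moves the network.

**Proposition 1.** *Consider the network, assumptions and notation of Oh et al. (2025), with at least two distinct contexts and width satisfying (4). With probability at least $1-\delta$, we have $\kappa_\phi\ge\sqrt m/8$, and each of their three UCB rules satisfies*

$$R_T\le\sum_t\min\big\{2,\ a_t\|\Delta\phi_{t,k_{t,1},k_{t,2}}\|_{V_{t-1}^{-1}}\big\}+16\sqrt{L+1}\,\frac{\kappa_\phi ET}{\sqrt m}.$$

With their $a_t=\widetilde O(\sqrt d)$ and polynomially bounded representations, the sum is $\widetilde O(d\sqrt T)$ by (A.1). Lemma A.1 then gives

$$R_T=\widetilde O\Big(d\sqrt{\textstyle\sum_t\sigma_t^2}+d^2+\kappa_\phi ET/\sqrt m\Big).$$

So width $\widetilde\Omega(T)$ suffices if $\kappa_\phi$ and $E$ are regarded as constants, which answers their question as posed. The answer is only formal, because $\kappa_\phi/\sqrt m$ does not tend to zero. The same caution applies to reading Corollary 1 with constant $\kappa_\phi$. Theorems 1 and 2 do not involve $\kappa_\phi$.

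## 6 CONCLUSION

An explicit representation with error $\widetilde O(m^{-1/2})$ reduces neural dueling bandits to a mildly misspecified generalized linear problem. Linear width then gives the optimal leading term in the effective dimension, and sublinear width gives the minimax rate. The lemma does not involve the feedback, so it applies to other neural bandit models as well. We have not treated Thompson sampling, adaptively chosen contexts or feature learning, and we report no experiments.

# Supplementary Material

## ORGANIZATION OF THE SUPPLEMENTARY MATERIAL

Appendix A collects standard inequalities and kernel estimates. Appendix B proves Lemma 1. Appendices C and D analyze the two algorithms. Appendix E proves Theorem 3 and Proposition 1.

## A PRELIMINARIES

We use three standard facts.

**Elliptical potential** (Abbasi-Yadkori et al., 2011). If $A_i=\lambda I+\sum_{j\le i}z_jz_j^\top$ and $\|z_j\|^2\le\lambda$, then

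$$\tfrac12\sum_{i\le t}\|z_i\|^2_{A_{i-1}^{-1}}\le\sum_{i\le t}\|z_i\|^2_{A_i^{-1}}\le\log\det(A_t/\lambda).\tag{A.1}$$

**Bernstein's inequality** (Vershynin, 2018, Section 2.8). Let $X_j$ be independent and centered. Each of the following holds with probability at least $1-2e^{-s}$.

- If the $X_j$ have bounded sub-exponential norms, then $|\sum q_jX_j|\le C(\|q\|_2\sqrt s+\|q\|_\infty s)$.
- If $|X_j|\le b$, then $|\sum X_j|\le C\big((s\sum\mathbb EX_j^2)^{1/2}+bs\big)$.

**Multiplicative martingale bounds.** Let $X_t\in[0,b]$ be adapted, with conditional means $\bar X_t$. Each of

$$\sum X_t\le2\sum\bar X_t+b\iota,\qquad\sum\bar X_t\le2\sum X_t+2b\iota\tag{A.2}$$

holds with probability at least $1-e^{-\iota}$. This follows from Markov's inequality, since $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

The next lemma shows that, for average regret, a variance-aware bound follows from a worst-case one.

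**Lemma A.1.** *If $R_T\le A\sqrt T+A'$, then $R_T\le4A\sqrt{\sum_t\sigma_t^2}+4\alpha A^2+2A'$.*

*Proof.* Since $|\Delta u_t|\le2r_t$, we have $\sigma_t^2=\frac14-(g(\Delta u_t)-\frac12)^2\ge\frac14-\alpha r_t$. Hence $\sqrt T\le2\sqrt{\sum\sigma_t^2}+2\sqrt{\alpha R_T}$. Substitute, and use $2A\sqrt{\alpha R_T}\le R_T/2+2\alpha A^2$. ∎

We turn to the kernels. We have $\kappa_0(\rho)=\frac12+\frac1\pi\arcsin\rho$, $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/\pi$. So $\kappa_0$, $\kappa_1$ and all $\Sigma_l$ have nonnegative Taylor coefficients summing to one. The odd coefficients of $\kappa_0$ are of exact order $k^{-3/2}$. On $[-1,1]$, the function $\kappa_1$ is $1$-Lipschitz and satisfies $\kappa_1(\rho)\ge\rho$. We also need

$$\Sigma_l'(0)=\prod_{j<l}\kappa_0(\Sigma_j(0))\ge(l+1)^{-3}.\tag{A.3}$$

To prove it, write $\Sigma_j(0)=\cos\vartheta_j$, where $\vartheta_0=\pi/2$. Concavity of the sine gives

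$$(\vartheta_j-\vartheta_{j+1})\sin\vartheta_j\ge\cos\vartheta_{j+1}-\cos\vartheta_j=\frac1\pi\int_0^{\vartheta_j}s\sin s\,ds\ge\frac{\vartheta_j^2\sin\vartheta_j}{3\pi}.$$

Thus $1/\vartheta_{j+1}\ge1/\vartheta_j+1/(3\pi)$, and $\vartheta_j\le3\pi/(j+6)$. The product in (A.3) is therefore at least $\prod_{j<l}\frac{j+3}{j+6}=\frac{60}{(l+3)(l+4)(l+5)}\ge(l+1)^{-3}$.

Let $\Theta^\circ(\rho)=\frac{1+\rho}2\kappa_0(\frac{1+\rho}2)$, and let $[\rho^k]$ denote the $k$-th Taylor coefficient.

**Lemma A.2.** *For all $k\ge0$, we have $[\rho^k]\Theta\le P_L(k+1)^{-3/2}$ and $[\rho^k]\Theta^\circ\ge c(k+1)^{-3/2}$.*

*Proof.* Let $\zeta$ lie in the open unit disc, which $\kappa_0$ and $\Sigma_l$ map into itself. We first show that

$$|1-\Sigma_l(\zeta)^2|\ge|1-\zeta^2|/P_L\qquad(0\le l\le L).\tag{A.4}$$

The case $l=0$ is trivial, so let $l\ge1$ and write $\Sigma_l(\zeta)=\sum_kp_k\zeta^k$.

Since $\Sigma_j'=\prod_{i<j}\kappa_0\circ\Sigma_i$, we have $|\Sigma_j'|\le1$, and so $|1-\Sigma_j(\zeta)|\le|1-\zeta|$. Also

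$$|1-\kappa_0(\zeta)|\le C\sum_{k\ge1}k^{-3/2}\min\{2,k|1-\zeta|\}\le C|1-\zeta|^{1/2}.$$

It follows that $|1-\Sigma_l'(\zeta)|\le CL|1-\zeta|^{1/2}$. If $|1-\zeta|\le c/L^2$, integrating along the segment from $\zeta$ to $1$ gives $|1-\Sigma_l(\zeta)|\ge|1-\zeta|/2$. Otherwise, by (A.3),

$$\mathrm{Re}(1-\Sigma_l(\zeta))\ge p_1\mathrm{Re}(1-\zeta)\ge p_1|1-\zeta|^2/2\ge|1-\zeta|/P_L.$$

In both cases $\mathrm{Re}(1+\Sigma_l(\zeta))\ge2p_0\ge2/\pi$. This proves (A.4).

Now $\kappa_0'(\zeta)=\pi^{-1}(1-\zeta^2)^{-1/2}$ and $|\kappa_0''(\zeta)|\le|1-\zeta^2|^{-3/2}$. By (A.4) and the chain and product rules, each $Y\in\{\Sigma_l,\kappa_0\circ\Sigma_l\}$ satisfies

$$|Y|\le1,\qquad|Y'|\le P_L|1-\zeta^2|^{-1/2},\qquad|Y''|\le P_L|1-\zeta^2|^{-3/2}.$$

The kernel $\Theta$ is a sum of $L+1$ products of at most $L+1$ such factors. Hence $|\Theta''|\le P_L|1-\zeta^2|^{-3/2}$. For $k\ge2$, Cauchy's formula on the circle $|\zeta|=1-1/k$ gives

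$$k(k-1)[\rho^k]\Theta\le P_L\int_0^\pi(1/k+s)^{-3/2}ds\le P_L\sqrt k.$$

The coefficients with $k\le1$ are at most $\Theta(1)=L+1$. This proves the first bound.

For the second, $[\rho^0]\Theta^\circ=1/3$. For $k\ge1$,

$$[\rho^k]\Theta^\circ\ge c\sum_{j\ge2\text{ even}}j^{-3/2}\binom jk2^{-j}.$$

At least $\sqrt k$ even integers $j$ lie in $[2k,2k+2\sqrt k]$. By Stirling's formula, each has $\binom jk2^{-j}\ge c/\sqrt k$. ∎

**Lemma A.3.** *Suppose $M$ unit vectors have pairwise inner products of absolute value at most $1-s$, where $0<s\le1$. Then their NTK matrix has smallest eigenvalue at least $P_L^{-1}\sqrt{s/\log(2M)}$.*

*Proof.* Let $G$ be their Gram matrix. All entrywise powers $G^{\circ k}$ are positive semidefinite. By diagonal dominance, $G^{\circ k}\succeq I/2$ for $k\ge k_0=\log(2M)/s$. The $l=0$ term of $\Theta$ and (A.3) show that $\Theta$ dominates $(L+1)^{-3}\rho\kappa_0(\rho)$ coefficientwise. So $\sum_{k\ge k_0}[\rho^k]\Theta\ge k_0^{-1/2}/P_L$. ∎

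## B PROOF OF THE REPRESENTATION LEMMA

Put $\nu=\iota/\sqrt m$. By (4), $L\nu$ is smaller than any prescribed absolute constant. Call an event *likely* if, for any fixed $A$, its constants can be chosen so that it fails with probability at most $e^{-A\iota}$. We intersect only polynomially many such events in $T,K,L,m$, so the total failure probability is at most $\delta/4$.

For an input $y_0$, let $D_l$ be the diagonal matrix of active neurons in layer $l$. Define the backward signals

$$s_{L+1}=1,\qquad b_l=(W^{l+1})^\top s_{l+1},\qquad s_l=\sqrt{2/m}\,D_lb_l.$$

Then $\nabla_{W^l}F=s_ly_{l-1}^\top$. Primes refer to a second input $y_0'$, and $\hat\rho_l$ is the cosine of the angle between $y_l$ and $y_l'$.

**Lemma B.1.** *Fix unit inputs $y_0,y_0'$ in any dimension, and let $q\in\mathbb R^m$ be a function of $W^1$. The following are likely for all $1\le l\le L$, also with the two inputs exchanged.*

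*(a) $\|y_l\|\in[\frac12,2]$, $\ \|y_l-y_l'\|\le2\|y_0-y_0'\|$, and $|\hat\rho_l-\Sigma_l(\hat\rho_0)|\le CL\nu$.*

*(b) $|\|s_l\|^2-1|\le CL\nu$ and $\big|\langle s_l,s_l'\rangle-\prod_{j=l-1}^{L-1}\kappa_0(\hat\rho_j)\big|\le CL\nu$.*

*(c) $\|b_1\|_\infty\le C\sqrt\iota$ and $\big|\sum_jq_jb_{1,j}b'_{1,j}-\langle s_2,s_2'\rangle\sum_jq_j\big|\le C\iota\|q\|_2$.*

*Proof.* **Step 1: the forward pass.** Condition on the layers before $l$, and consider

$$\frac{\|y_l\|^2}{\|y_{l-1}\|^2},\qquad\frac{\langle y_l,y_l'\rangle}{\|y_{l-1}\|\|y'_{l-1}\|},\qquad\frac{\|y_l-y_l'\|^2}{\|y_{l-1}-y'_{l-1}\|^2},\qquad\frac2m\mathrm{tr}(D_lD_l'),$$

with $0/0=0$. Each is an average of $m$ independent variables of bounded sub-exponential norm. Their means are, respectively, $1$, $\kappa_1(\hat\rho_{l-1})$, at most $1$, and $\kappa_0(\hat\rho_{l-1})$. The third uses $\kappa_1(\rho)\ge\rho$. It is likely that each is within $C\nu$ of its mean. Since $\kappa_1$ is $1$-Lipschitz, (a) follows by induction.

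**Step 2: one direction of the backward signal.** Let $v_l$ be a unit vector determined by $W^1,\dots,W^l$. For $j>l$ put $v_j=\sqrt{2/m}\,D_jW^jv_{j-1}$, so that $v_l^\top b_l=W^{L+1}v_L$.

Given the earlier layers, $\|v_j\|^2/\|v_{j-1}\|^2$ is again a sub-exponential average. Its mean is at most $1$, by the sign symmetry of each Gaussian row. So it is likely that $\|v_L\|\le2$, and then that $|v_l^\top b_l|\le C\sqrt\iota$.

Let $\Pi$ be the projection onto $\mathrm{span}(y_l,y_l')$. Applying this to an orthonormal basis of that span gives $\|\Pi b_l\|,\|\Pi b_l'\|\le C\sqrt\iota$.

**Step 3: decoupling.** Let $\widetilde W$ be an independent copy of $W^{l+1}$, and put $Z=W^{l+1}(I-\Pi)+\widetilde W\Pi$. Condition on $W^{l+1}\Pi$ and on all other layers. This determines $s_{l+1}$ and $s'_{l+1}$, while $Z$ remains a standard Gaussian matrix. With $\xi=Z^\top s_{l+1}$,

$$b_l=\xi+e,\qquad e=\Pi b_l-\Pi\xi,$$

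and likewise $b_l'=\xi'+e'$. The pairs $(\xi_j,\xi_j')$ are independent centered Gaussians with covariance $\langle s_{l+1},s'_{l+1}\rangle$.

Suppose $\|s_{l+1}\|,\|s'_{l+1}\|\le2$, an event determined by the conditioning. Gaussian tails and Step 2 make it likely that $\|\xi\|_\infty$, $\|\xi'\|_\infty$, $\|e\|$ and $\|e'\|$ are all at most $C\sqrt\iota$. For any given $q$ determined by $W^1,\dots,W^l$, Bernstein's inequality gives

$$\Big|\sum_jq_j\big(\xi_j\xi_j'-\langle s_{l+1},s'_{l+1}\rangle\big)\Big|\le C\iota\|q\|_2.$$

The cross term satisfies $|\sum_jq_je_j\xi_j'|\le\|q\|_2\|e\|\|\xi'\|_\infty\le C\iota\|q\|_2$, and the other two are bounded in the same way. Thus it is likely that $\|s_{l+1}\|,\|s'_{l+1}\|\le2$ implies

$$\|b_l\|_\infty\le C\sqrt\iota,\qquad\Big|\sum_jq_jb_{l,j}b'_{l,j}-\langle s_{l+1},s'_{l+1}\rangle\sum_jq_j\Big|\le C\iota\|q\|_2.\tag{B.1}$$

**Step 4: backward induction.** Take $q$ to be the diagonal of $\frac2mD_lD_l'$, so that $\|q\|_2\le2/\sqrt m$. By (B.1) and Step 1,

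$$\big|\langle s_l,s_l'\rangle-\kappa_0(\hat\rho_{l-1})\langle s_{l+1},s'_{l+1}\rangle\big|\le C\nu.$$

Apply this for $l=L,\dots,1$ to the three pairs $(y_0,y_0)$, $(y_0',y_0')$ and $(y_0,y_0')$. The first two keep the squared norms within $CL\nu$ of $1$, so the hypothesis of (B.1) holds at every step. This proves (b). Part (c) is (B.1) with $l=1$. ∎

**Proof of Lemma 1.** The bound $\|\psi(x)\|=\|s_1\|\le2$ follows from Lemma B.1(b). If $S=0$, take $U_*=0$. Assume $S>0$.

**Stage 1: an integral representation.** Let $\mathbf H^\circ$ be the matrix of $\Theta^\circ$ on the contexts. Lemma A.2 and the Schur product theorem give $\mathbf H\preceq P_L\mathbf H^\circ$. Hence $\mathbf h\mathbf h^\top\preceq S_1^2\mathbf H^\circ$ with $S_1=P_LS$. Equivalently, $\mathbf h=\mathbf H^\circ\mu$ for some $\mu$ with $\mu^\top\mathbf H^\circ\mu\le S_1^2$.

For $\omega\sim\mathcal N(0,I_{d+1})$, put $\varphi(x,\omega)=\bar x\,\mathbf 1\{\omega^\top\bar x>0\}$. Then $\Theta^\circ(x^\top x')=2\mathbb E\langle\varphi(x,\omega),\varphi(x',\omega)\rangle$. So $v(\omega)=\sum_{t,k}\mu_{t,k}\varphi(x_{t,k},\omega)$ satisfies, on every context,

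$$h(x)=2\mathbb E\langle v(\omega),\varphi(x,\omega)\rangle,\qquad2\mathbb E\|v(\omega)\|^2\le S_1^2.$$

**Stage 2: sampling.** Let $M=S_1\sqrt{m/\iota}$ and $\tilde v=v\,\mathbf 1\{\|v\|\le M\}$. Let $\omega_j$ be the rows of $W^1$, and put $q_j(x)=2\langle\tilde v(\omega_j),\varphi(x,\omega_j)\rangle$.

Truncation changes the mean by at most $2\mathbb E\|v\|^2/M\le S_1\sqrt{\iota/m}$. We have $|q_j|\le2M$, $\mathbb Eq_j^2\le2S_1^2$ and $\mathbb E\|\tilde v\|^4\le M^2S_1^2$. By Bernstein's inequality, it is likely that

$$\Big|\frac1m\sum_jq_j(x)-h(x)\Big|\le CS_1\nu,\qquad\frac1m\sum_j\|\tilde v(\omega_j)\|^2\le CS_1^2.\tag{B.2}$$

In particular, $\|q(x)\|_2\le CS_1\sqrt m$.

**Stage 3: the anchor.** Apply Lemma B.1 with $y_0=\bar x$ and the anchor $y_0'=(0,\dots,0,1)$. Their inner product is $1/\sqrt2$ for every $x$. Put

$$\rho_l=\Sigma_l(1/\sqrt2),\qquad A_L=\prod_{l=1}^{L-1}\kappa_0(\rho_l).$$

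The number $A_L$ does not depend on $x$, and $A_L\ge(L+1)^{-3}$ by monotonicity and (A.3). By convexity, $1-\rho_l\ge\Sigma_l'(0)(1-1/\sqrt2)\ge1/P_L$.

For $\rho\in[0,1)$ and $\rho'\in[-1,1]$, we have $|\kappa_0(\rho')-\kappa_0(\rho)|\le C|\rho'-\rho|/\sqrt{1-\rho}$. This follows from the mean value theorem if $|\rho'-\rho|\le(1-\rho)/2$, and from $\frac12$-Hölder continuity otherwise. Parts (a) and (b) of Lemma B.1 therefore give

$$|\langle s_2,s_2'\rangle-A_L|\le P_L\nu.\tag{B.3}$$

Define the $j$-th row of $U_*$ to be

$$A_L^{-1}\sqrt{2/m}\;b'_{1,j}\,\tilde v(\omega_j),$$

where $b_1'$ is the backward signal of the anchor. By Lemma B.1(c) and (B.2), $\|U_*\|\le P_LS\sqrt\iota$.

The $j$-th row of $\psi(x)$ is $\sqrt{2/m}\,b_{1,j}\varphi(x,\omega_j)$. Hence

$$\langle U_*,\psi(x)\rangle=\frac1{A_Lm}\sum_jq_j(x)\,b_{1,j}b'_{1,j}.$$

By Lemma B.1(c) and (B.3), this differs from $\frac1m\sum_jq_j(x)$ by at most

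$$A_L^{-1}\big(C\iota\|q(x)\|_2/m+P_L\nu\|q(x)\|_2/\sqrt m\big)\le P_LS\nu.$$

Now (B.2) and a union bound over the contexts finish the proof. ∎

## C THEORETICAL ANALYSIS OF THE UCB METHOD

Condition on an initialization for which (5) holds. Write $\varepsilon_t=o_t-g(\Delta u_t)$.

**Lemma C.1.** *Let $\lambda\ge\lambda_0$. Apply (2) on a set $\Psi$ of rounds, where membership of a round is decided before its feedback is seen. Let $(V^{(t)},w^{(t)})$ be the state after round $t$, and let $e_t=z_t^\top(w^{(t-1)}-w_*)$. With probability at least $1-\delta/4$, for all $t$,*

$$\|w^{(t)}-w_*\|^2_{V^{(t)}}+\sum_{s\in\Psi,\,s\le t}e_s^2\le\Lambda+\frac{12}{\beta^2}\sum_{s\in\Psi,\,s\le t}\|z_s\|^2_{(V^{(s)})^{-1}}.$$

*Proof.* Let $\Phi_t$ be the first term, so that $\Phi_0\le\lambda B^2$. For $t\in\Psi$, put $\ell_t=\bar g(z_t^\top w^{(t-1)})-o_t$ and $n_t=\|z_t\|^2_{(V^{(t)})^{-1}}$. Expanding the square gives

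$$\Phi_t-\Phi_{t-1}=\chi e_t^2-\tfrac4\beta e_t\ell_t+\tfrac4{\beta^2}\ell_t^2n_t.$$

By (5), $\ell_t=g_te_t+j_t-\varepsilon_t$ for some $g_t\in[\beta,\alpha]$ and $|j_t|\le\alpha\epsilon$. Also $n_t\le25/\lambda_0$. Therefore

$$-\tfrac4\beta e_t\ell_t\le-\tfrac72e_t^2+\tfrac{8\alpha^2}{\beta^2}\epsilon^2+\tfrac4\beta e_t\varepsilon_t,\qquad\tfrac4{\beta^2}\ell_t^2n_t\le\tfrac12e_t^2+\tfrac12\epsilon^2+\tfrac{12}{\beta^2}n_t.$$

By Hoeffding's lemma, $\exp(2\beta\sum e_s\varepsilon_s-\frac{\beta^2}2\sum e_s^2)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\iota}$ we have $\frac4\beta\sum e_s\varepsilon_s\le\sum e_s^2+2\iota/\beta^2$ at all times. Summing the increments proves the claim. ∎

**Lemma C.2.** *With probability at least $1-\delta/2$, the following hold in every round of Algorithm 1.*

1. *The arm $k_t^*$ is never deleted.*
2. *After step 1, every gap in $\mathcal C$ is at most $2c_{t,0}+2\epsilon$.*
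3. *If the round passes level $\ell$ without playing, every gap remaining in $\mathcal C$ is at most $4\tau_\ell$.*

*Proof.* By (A.1), every level satisfies

$$\tau_\ell^2|\Psi_\ell|\le\sum_{t\in\Psi_\ell}c_{t,\ell}^2\le2a_\ell^2\Gamma.\tag{C.1}$$

Also $\tau_\ell\ge\sqrt{\Lambda/T}\ge\epsilon$ for $\ell\le n$.

**Level 0.** Lemma C.1 and (A.1) give $\|w_0-w_*\|_{V_0}\le a_0$ at all times. Hence

$$|z_{t,k,k'}^\top w_0-\Delta u_{t,k,k'}|\le a_0\|z_{t,k,k'}\|_{V_0^{-1}}+\epsilon.$$

So $k_t^*\in\mathcal C$. Taking $k'=k_t^*$ in the definition of $\mathcal C$ bounds every gap by $2c_{t,0}+2\epsilon$. If the round passes level $0$, this is at most $4\tau_0$.

**Independence at later levels.** Draw independent uniform variables $Y_{t,\ell}$ on $[0,1]$. If round $t$ is played at level $\ell$, generate $o_t=\mathbf 1\{Y_{t,\ell}\le g(\Delta u_t)\}$. This does not change the law of the process.

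The rounds that reach level $\ell\ge1$, and their candidate sets on arrival, depend only on the variables $Y_{\cdot,\ell'}$ with $\ell'<\ell$. The decision to play at level $\ell$ and the pair played use $V_\ell$ but not $w_\ell$. By induction on $t$, the set $\Psi_\ell$ and its features are also functions of the lower-level variables. Given those variables, the noises $(\varepsilon_s)_{s\in\Psi_\ell}$ are therefore independent and centered.

Fix $t$, $\ell\ge1$ and $z=z_{t,k,k'}$, and consider the state at the start of round $t$. The weights $\mu_s=z^\top V_\ell^{-1}z_s$, for $s\in\Psi_\ell$, satisfy $\sum_s\mu_s^2\le\|z\|^2_{V_\ell^{-1}}$. By Hoeffding's inequality,

$$\Big|\sum_s\mu_s\varepsilon_s\Big|\le\sqrt\iota\,\|z\|_{V_\ell^{-1}}\tag{C.2}$$

except with probability $2e^{-2\iota}$. Since $n\le\log_2T$, there are at most $T^2K^2$ choices of $(t,\ell,k,k')$. So (C.2) holds for all of them with probability at least $1-\delta/4$.

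**Induction on the level.** Let $1\le\ell\le n$, which forces $\tau_0=\tau_*$. Assume the claims for level $\ell-1$ in all rounds. Every $s\in\Psi_\ell$ then has $|\Delta u_s|\le8\tau_\ell\le4\tau_*$. By (5) and (6),

$$\frac{o_s-1/2}{\dot g(0)}=z_s^\top w_*+j_s+j_s'+\frac{\varepsilon_s}{\dot g(0)},\qquad|j_s|\le\epsilon,\quad|j_s'|\le\frac{\tau_\ell}{3\sqrt\Gamma}.$$

By (C.1), $\sum_s(j_s')^2\le2a_\ell^2/9\le a_\ell^2/4$. Insert this decomposition in (3), and use Cauchy–Schwarz and (C.2):

$$|z^\top(w_\ell-w_*)|\le\Big(\sqrt\lambda B+\sqrt T\epsilon+\frac{\sqrt\iota}\beta+\frac{a_\ell}2\Big)\|z\|_{V_\ell^{-1}}\le a_\ell\|z\|_{V_\ell^{-1}}.$$

The last step holds because the first three terms sum to at most $\sqrt{3\Lambda}\le a_\ell/2$.

If the round passes level $\ell$, every utility difference within $\mathcal C$ is thus estimated to within $\tau_\ell+\epsilon\le2\tau_\ell$. The deletion rule keeps $k_t^*$, and every survivor has gap at most $4\tau_\ell$. ∎

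**Proof of Theorem 1.** Work on the events of Lemmas 1 and C.2, and split the rounds into three groups.

- By (C.1) and $c_{t,0}>\tau_*$, the rounds in $\Psi_0$ cost at most $2T\epsilon+2\min\{a_0\sqrt{2\Gamma T},\,2a_0^2\Gamma/\tau_*\}$.
- By (C.1) and Cauchy–Schwarz, the rounds at levels $\ell\ge1$ cost at most $8\sum_\ell\tau_\ell|\Psi_\ell|\le32\sqrt{2\Lambda\Gamma nT}$.
- The remaining rounds cost at most $4\tau_nT\le8\sqrt{\Lambda T}$.

If $\Lambda\ge\Gamma$, then $a_0\sqrt{\Gamma T}=O(\sqrt{\Lambda\Gamma T})$. Otherwise $a_0^2=O(\Gamma)$. In either case,

$$R_T=O\Big(\sqrt{\Lambda\Gamma T\log T}+\min\{\Gamma\sqrt T,\Gamma^2/\tau_*\}\Big).\tag{C.3}$$

Since $\sqrt\Lambda=\widetilde O(B+S\sqrt{T/m})$, this is (7). If $m\ge T$, the last term of (7) is absorbed by the first. Lemma A.1 now gives (8), with or without that term. ∎

**Proof of Corollary 1.** By Lemma 1, $|h(x_{t,k})-h(x_{t,k'})|\le\|U_*\|D+2P_LS\nu\le\epsilon$. So (5) holds with $z=\phi$ and $w_*=\theta_*$. These features have dimension $d$ and norm at most $2$, so the stated $\Gamma$ is valid. Apply (C.3) and Lemma A.1. ∎

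## D THEORETICAL ANALYSIS OF THE RANDOMIZED METHOD

**Proof of Theorem 2.** Condition on an initialization satisfying (5). Fix a round, and put

$$\Delta_k=\Delta u_{t,k_{t,1},k},\qquad\eta_k=\widehat\Delta_k-\Delta_k,\qquad\bar X_t=\sum_kp_k\eta_k^2.$$

With $k^*=k_t^*$, we have $2r_t=-2\Delta_{k^*}+\Delta_{k_{t,2}}$. If $k^*\ne k_{t,1}$, the arithmetic–geometric mean inequality gives

$$-\Delta_{k^*}=\eta_{k^*}-\widehat\Delta_{k^*}\le\frac\gamma4p_{k^*}\eta_{k^*}^2+\frac1{\gamma p_{k^*}}-\widehat\Delta_{k^*}\le\frac\gamma4\bar X_t+\frac K\gamma.$$

The resulting bound is trivial if $k^*=k_{t,1}$. Similarly,

$$\sum_kp_k\Delta_k\le\frac{K-1}\gamma+\sum_kp_k|\eta_k|\le\frac K\gamma+\frac\gamma4\bar X_t.$$

So the conditional mean of $2r_t$ is at most $3K/\gamma+\frac34\gamma\bar X_t$.

The variable $X_t=\eta_{k_{t,2}}^2$ lies in $[0,16]$ and has conditional mean $\bar X_t$. Clipping at $2$ cannot increase the error, so $X_t\le2e_t^2+2\epsilon^2$. Lemma C.1 gives $\sum e_t^2\le\mathcal E$, using (A.1) if $\chi=1$ and $\|z_t\|^2\le25$ if $\chi=0$.

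Apply (A.2) to $X_t$ and to $r_t$. Since $T\epsilon^2+\iota=O(\mathcal E)$, we obtain

$$R_T=O(KT/\gamma+\gamma\mathcal E+\iota)=O(\sqrt{KT\mathcal E}+\iota).\tag{D.1}$$

Including the initialization, the failure probability is at most $\delta$.

In (a), $\mathcal E=O(B^2+B\sqrt T+T\epsilon^2+\iota)$. We may assume $B\le\sqrt T$, since otherwise the claim follows from $R_T\le2T$. The bound now follows from (D.1). For $m=\lceil\log^3T\rceil$, condition (4) holds for large $T$ and $\epsilon\to0$, so $R_T=o(T)$.

In (b), $\mathcal E=O(B^2+\Gamma+T\epsilon^2+\iota)$, and (D.1) again gives the claim.

For (c), put $r=T^{-1/(2d-1)}$. Take an $r$-net $\mathcal N$ of the unit sphere with $O(r^{-(d-1)})=O(Q)$ points. Pair each context $x$ with a nearest net point $x'$, and include these $TK$ applications of Lemma B.1 in the initialization event.

By part (a) of that lemma, the angle between $y_l$ and $y_l'$ is at most $Cr$ in every layer. So $1-\kappa_0(\hat\rho_l)\le Cr$, and part (b) gives

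$$\|\psi(x)-\psi(x')\|^2=\|s_1\|^2+\|s_1'\|^2-2\hat\rho_0\langle s_1,s_1'\rangle\le CL(r+\nu)\le CL\iota r.$$

The last step uses $m\ge T^{d/(2d-1)}\ge r^{-2}$.

Consider the subspace spanned by the $\phi$-coordinates and the vectors $\psi(x')$, $x'\in\mathcal N$. Every $z_{t,k,k'}$ has squared distance at most $CL\iota r$ from it. By Fischer's inequality, the determinant defining $\tilde d_\lambda$ is at most the product of its blocks on this subspace and on the orthogonal complement. Bounding the first block by its dimension and the second by its trace gives

$$\tilde d_\lambda\le(d+|\mathcal N|)\log(1+25T)+CL\iota rT/\lambda=\widetilde O(Q),$$

because $rT=Q^2$. Also $T/m\le Q$. Hence $\mathcal E=\widetilde O(B^2Q)$, and (D.1) proves (c). ∎

## E LOWER BOUNDS AND THE LIPSCHITZ CONDITION

**Proof of Theorem 3(a).** Here constants may depend on $d,L,g$. Pack $2N$ points into a spherical cap of angular radius $\pi/4$, with pairwise inner products at most $1-cN^{-2/(d-1)}$. Group them into $N$ pairs and present the pairs cyclically.

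Put $\Delta=\sqrt{N/T}/(10(1+\alpha))$. For $\omega\in\{\pm1\}^N$, give the two points of pair $i$ the utilities $\omega_i\Delta/2$ and $-\omega_i\Delta/2$. By Lemma A.3, the squared NTK norm is at most

$$CN\Delta^2\cdot N^{1/(d-1)}\sqrt{\log(4N)}\le CN^{(2d-1)/(d-1)}\sqrt{\log T}/T\le1.$$

Flipping $\omega_i$ changes the feedback law in at most $2T/N$ rounds. All winning probabilities lie in $[\frac14,\frac34]$, so each such round contributes at most $\frac{16}3(2\alpha\Delta)^2$ to the Kullback–Leibler divergence. The total is below $1/2$. By Pinsker's inequality, the laws of the two histories are within total variation $1/2$.

In a round that presents pair $i$, the regrets of any action under the two signs add up to $\Delta$. So the two expected regrets add up to at least $\Delta/2$. Averaging over $\omega$ gives $\mathbb ER_T\ge T\Delta/4$ for some $\omega$. ∎

*Remark E.1.* The bound persists if $\mathbf H\succ0$ is required. Extend each utility by its minimum-norm interpolant, which is continuous, and perturb the repeated contexts slightly. Lemma A.3 makes $\mathbf H$ nonsingular, while the utilities change by arbitrarily little.

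**Proof of Theorem 3(b).** Take $x^{(i)}=(\cos i\vartheta,\sin i\vartheta,0,\dots,0)$ for $i=0,1,2,3$, where $\vartheta=c/(mL)$. By Lemma A.3, their NTK matrix has smallest eigenvalue at least $\vartheta/P_L$. So the values $h(x^{(i)})=(-1)^i\Delta$, with $\Delta=\frac S2\sqrt{\vartheta/P_L}$, have norm at most $S$.

While Lemma B.1(a) holds in the earlier layers, the four inputs to layer $l$ are within angle $C\vartheta$ of each other. Each neuron of layer $l$ then separates them with conditional probability at most $C\vartheta$. There are $mL$ neurons. For small $c$, all four contexts therefore have the same activation pattern with probability at least $1/2$.

In that case each $s_l$ is the same for the four contexts, and each $y_l$ is a fixed linear function of $\bar x$. Every linear function of the gradient thus takes the values $c_0+c_1\cos i\vartheta+c_2\sin i\vartheta$. A nonzero trigonometric polynomial of degree one has at most two zeros per period, so these four values cannot strictly alternate in sign. One of them has error at least $\Delta$. ∎

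**Proof of Proposition 1.** The contexts of Oh et al. have the form $x=(y_0,y_0)/\sqrt2$ with $\|y_0\|=1$. At initialization their network consists of two identical towers of width $m/2$, with hidden weights of variance $4/m$ and opposite output weights of variance $2/m$.

Before the last ReLU, and including their factor $\sqrt m$, the first tower contributes exactly $F(y_0)$ to the first output coordinate. Here $F$ is our network with width $m/2$ and $L-1$ hidden layers. Their first-layer block equals $2/\sqrt m$ times our $W^1$. So one block of one row of their Jacobian is $\frac{\sqrt m}2s_1y_0^\top$.

Take two distinct contexts, with $\rho=y_0^\top y_0'$, and put $G=s_1y_0^\top-s_1'y_0'^\top$. Lemma B.1(b) gives a lower bound in both cases:

- If $\rho\le0$, then $\|G\|_F^2\ge2-CL\nu\ge1\ge\|y_0-y_0'\|^2/4$.
- If $\rho>0$, projecting the rows of $G$ orthogonally to $y_0'$ gives $\|G\|_F^2\ge\|s_1\|^2(1-\rho^2)\ge\|y_0-y_0'\|^2/8$.

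The operator norm of a matrix is at least the norm of any of its rows, and $\|x-x'\|=\|y_0-y_0'\|$. Hence $\kappa_\phi\ge\sqrt m/8$.

For the regret, let $\tilde u_k$ be their prediction for arm $k$ in round $t$, let $\hat k$ maximize it, and let $c_t$ be the exploration bonus of the played pair. Each of their rules gives

$$\tilde u_{\hat k}-\tfrac12(\tilde u_{k_{t,1}}+\tilde u_{k_{t,2}})\le c_t.$$

For the asymmetric and optimistic symmetric rules, compare with the feasible pair $(\hat k,\hat k)$, whose bonus is zero. For the candidate rule, with the weak inequality used in their analysis, $\hat k$ is a candidate and the played pair has the largest bonus among candidates.

Every coordinate of $\mathbf u-\tilde{\mathbf u}$ has absolute value at most $E\sqrt{\mathbf H_{ii}}\le E\sqrt{L+1}$. Hence $r_t\le\min\{2,c_t\}+2E\sqrt{L+1}$. Sum over $t$ and use $1\le8\kappa_\phi/\sqrt m$. ∎
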